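# The Limits of Weighting in L₁ Polynomial Smoothing and Filtering

Claude

*Autonomous unpublished manuscript*

We determine how much robustness fixed weights can give to the exact L₁ fit of a polynomial of degree $p$. At any design of distinct points, weights removing every patch of $k$ outliers exist if and only if the window has at least $(p+2)k+1$ points. At an equidistant design and for $p\ge2$, two patches of total length $k$ already require $(k-1)(p+c\log p)$ points, while smoothed binomial weights on at most $(k+C)(p+C\log p)$ points remove $k$ outliers in arbitrary positions. Here $c,C>0$ are absolute constants. The best asymptotic breakdown point at an equidistant design is therefore $1/(p+\Theta(\log p))$. For straight lines it lies between 31.5% and 32.2%.

KEY WORDS: Signal extraction; Least absolute deviations; Outlier patches; Breakdown point; Optimal weights.

## 1 Introduction

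A robust filter fits a local model in a moving window and should ignore short runs of faulty measurements. Fried, Einbeck and Gather (2007) study weighted repeated medians and weighted L₁-regression for this task. They find that weighting can make L₁-regression more robust, tabulate the window widths needed for two weighting schemes, and leave the optimal choice of weights open. They also caution that their results concern well separated patches. We ask how far any choice of weights can take L₁-regression, and what a second patch costs.

The breakdown point of L₁-regression at a fixed design was characterized by He, Jurečková, Koenker and Portnoy (1990), Ellis and Morgenthaler (1992), and Mizera and Müller (1999). Giloni, Sengupta and Simonoff (2006) formulate its maximization over the weights as a mixed integer program. In a continuous setting, Benyamini, Kroó and Pinkus (2012) give upper bounds for Chebyshev systems using the points of Hobby and Rice (1965). Unweighted polynomial fits tolerate a fraction of order $p^{-2}$ only; see also Nakatsukasa and Townsend (2021). A standard reweighting, recalled in Section 2.3, guarantees $1/(2p+2)$.

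We show that the optimum is asymptotically twice this value, and we find the order of the second term of its reciprocal. A single patch needs $p+2$ observations per outlier. At an equidistant design, two long patches need an additional number of order $\log p$, whatever the weights. An addition of the same order suffices against all outlier configurations.

Section 2 introduces the criterion and the weights. Section 3 proves the bounds. Section 4 treats linear trends, and Section 5 concludes.

## 2 Weighted L₁ filters

### 2.1 Exact fit and breakdown

Let $x_1<\dots<x_n$ be the design points of a window, $w_1,\dots,w_n>0$ fixed weights, and $\Pi_p$ the real polynomials of degree at most $p$. The fit minimizes $\sum_i w_i|y_i-Q(x_i)|$ over $Q\in\Pi_p$.

The weights *remove* an index set $I$ if every $Q\in\Pi_p$ is the unique fit to all data which agree with it outside $I$. This holds if and only if

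$$\sum_{i\in I}w_i|P(x_i)|<\sum_{i\notin I}w_i|P(x_i)|\qquad\text{for all }0\ne P\in\Pi_p. \tag{1}$$

Sufficiency is the triangle inequality. For necessity, take data equal to $P$ on $I$ and zero elsewhere. By the characterizations cited above, the breakdown point under contamination of the responses is $|I|/n$ for a smallest $I$ violating (1).

By compactness, (1) survives small changes of the weights. Hence allowing zero weights gains nothing, and a window can always be lengthened. A *patch* is a set of consecutive indices. We write $\varepsilon_p(n)$ for the largest breakdown point attainable by weighting $n$ equidistant points.

### 2.2 Smoothed binomial weights

Put $q=p+1$ and $\Lambda=1+\log(2q)$. Let $\varphi$ be the convolution of $e^{-\Lambda|t|}$ with the centered normal density of variance $v$, and define

$$w(x)=\sum_{j=0}^{q}\binom qj\varphi(x-j). \tag{2}$$

We will take $v$ to be a large absolute constant and evaluate $w$ on a grid in $[-M,q+M]$, with $M$ of order $\log p$. The binomial coefficients protect against one patch. The smoothing ensures that a set carrying more than half of the weighted sum could be replaced by one patch.

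### 2.3 Alternative weights

Let $z_i=(1,x_i,\dots,x_i^p)'$ and $n>p$. Since these vectors are in general position, there is a nonsingular matrix $A$ for which the unit vectors $u_i=Az_i/\|Az_i\|$ satisfy $\sum_i(u_i'\gamma)^2=n/(p+1)$ for all unit vectors $\gamma$ (Forster 2002). Then $|u_i'\gamma|\le1$ and $\sum_i|u_i'\gamma|\ge n/(p+1)$. The weights $1/\|Az_i\|$ thus remove any $k$ outliers if $n>2(p+1)k$.

Nondecreasing weights, as used in online filtering, are much weaker for large $p$. If a terminal patch violates (1) for equal weights, it does so for all nondecreasing weights. On $[-1,1]$, the sign of the Chebyshev polynomial $U_{p+1}$ is orthogonal to $\Pi_p$. So with $a=\cos(\pi/(p+2))$, the polynomial $U_{p+1}(x)/(x-a)$ has half its L₁-norm on $[a,1]$. At an equidistant design, monotone weights therefore have asymptotic breakdown point at most $\sin^2(\pi/(2p+4))$, which is 25% for lines.

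## 3 Analytical properties

### 3.1 Removal of one patch

**Proposition 1** *Let $p\ge0$, $k\ge1$ and $x_1<\dots<x_n$. Weights removing every patch of length at most $k$ exist if and only if $n\ge(p+2)k+1$.*

The necessity is a discrete counterpart of the bounds of Benyamini et al. (2012). For lines it is related to the one-third bound of McMullen and Shephard (1968) for neighborly centrally symmetric polytopes.

**Proof of Proposition 1.** Let $n\le(p+2)k$. Choose $t_1<\dots<t_{p+1}$, none a design point, which cut the real line into intervals $B_0,\dots,B_{p+1}$ containing at most $k$ design points each. Put

$$\omega=\prod_j(x-t_j),\qquad r_j=\frac1{x-t_j},\qquad r_0=r_{p+2}=0.$$

Then $P_j=\omega\,(r_{j+1}-r_j)$ is a nonzero element of $\Pi_p$, and $r_{j+1}-r_j$ is negative exactly on $B_j$. Condition (1) for $B_j$ and $P_j$ reads

$$\sum_iw_i|\omega(x_i)|\,(r_{j+1}-r_j)(x_i)>0 .$$

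These $p+2$ expressions add up to zero, so one of the conditions fails.

Now let $n\ge(p+2)k+1$, and split the indices into residue classes modulo $k$. Every class has at least $p+2$ points, and some class has more. Within a class, let $\omega$ be the monic polynomial whose zeros are its design points $z$.

In a class of $p+2$ points use the weights $1/|\omega'(z)|$. The divided difference $\sum_zP(z)/\omega'(z)$ vanishes, so no weighted term $|P(z)/\omega'(z)|$ exceeds the sum of the others.

In a larger class use the weights $\sqrt{1+z^2}/|\omega'(z)|$. The vectors $(1,z)P(z)/\omega'(z)$ add up to zero. For $P\neq0$ at least three of them are nonzero, and these are pairwise nonparallel. Hence each vector is strictly shorter than the total length of the others.

A patch meets each class at most once, and summing over the classes gives (1). □

### 3.2 Removal of two patches

**Proposition 2** *There is an absolute constant $c>0$ with the following property. Let $p\ge2$ and $k\ge1$. If weights on $n$ equidistant points remove every union of at most two patches with at most $k$ elements in total, then*

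$$n\ge(k-1)(p+c\log p).$$

The proof moves a system of nodes across the window, as in the classical theory of canonical representations (Krein and Nudelman 1977). It shows that a fixed amount of length is lost at each of order $\log p$ scales.

**Proof of Proposition 2.** We may assume that $k\ge2$ and, by Proposition 1, that $p$ is large. Constants implied by $O$, $\lesssim$ and $\gtrsim$ are absolute.

*Step 1: A continuous weight.* Put $N=n/(k-1)$ and $w(x)=w_i$ for $i-1\le(k-1)x<i$. Let $E$ be a union of at most two half-open intervals of total length at most 1. Any grid of spacing $1/(k-1)$ meets $E$ in at most two patches, with at most $k$ points in total. Integrating (1) over the shifts of the grid gives

$$\int_Ew|P|<\frac12\int_0^Nw|P|\qquad(0\ne P\in\Pi_p). \tag{3}$$

We have to show that $m=N-p-2\gtrsim\log p$.

*Step 2: Moving nodes.* Let $\Omega$ minimize $\int w|\Omega|$ among monic polynomials of degree $p+1$. Then $\int wP\operatorname{sgn}\Omega=0$ for $P\in\Pi_p$, so $\Omega$ changes sign at $p+1$ points $t_1<\dots<t_{p+1}$ of $(0,N)$.

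This orthogonality determines $\Omega$. If a monic $\tilde\Omega$ of the same degree shares it, then

$$\int w|\Omega|=\int w\tilde\Omega\operatorname{sgn}\Omega\le\int w|\tilde\Omega|.$$

By symmetry equality holds, so the two polynomials have the same signs and the same zeros.

Put $t_0=0$ and $t_{p+2}=N$. Define $\xi_0(\tau),\dots,\xi_{p+1}(\tau)$ by

$$\xi_i(0)=t_i,\qquad \frac{d}{d\tau}\int_0^{\xi_i}w=\frac1{|\omega_\tau'(\xi_i)|},\qquad \omega_\tau(x)=\prod_{i=0}^{p+1}(x-\xi_i). \tag{4}$$

In the variables $\int_0^{\xi_i}w$, this system is locally Lipschitz while the nodes are distinct. For $P\in\Pi_p$,

$$\frac d{d\tau}\int_0^NwP\operatorname{sgn}\omega_\tau=-2\sum_i\frac{P(\xi_i)}{\omega_\tau'(\xi_i)}=0,$$

so the integral stays zero. For $P=\omega_\tau/((x-\xi_i)(x-\xi_{i+1}))$ this says that $[\xi_i,\xi_{i+1}]$ carries exactly half of $\int w|P|$. By (3),

$$\xi_{i+1}-\xi_i\ge1. \tag{5}$$

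Thus the nodes never collide, and $\xi_{p+1}$ reaches $N$ at a finite time $\tau^*$. Uniqueness of $\Omega$ gives $\xi_i(\tau^*)=t_{i+1}$ for all $i$. So $\xi_i$ sweeps the cell $B_i=[t_i,t_{i+1}]$. By (5) at times $0$ and $\tau^*$, this cell has length $1+\delta_i$ with $\delta_i\ge0$. Moreover $\sum_i\delta_i=m$. We may assume $m\le\log p$.

We claim that there is an absolute integer $R\ge4$ such that, for large $p$,

$$\sum_{X\le i\le5RX}\delta_i>\frac1{20}\qquad\text{for all integers }X\text{ with }\sqrt p\le X\le \frac p{10R}. \tag{6}$$

There are $\gtrsim\log p$ disjoint ranges of this form, so (6) proves the proposition.

Suppose that (6) fails for some $X$. Put $Y=RX$ and $a_i(\tau)=\xi_i(\tau)-t_i$. By (5),

$$a_{i'}\ge a_i-1/20\qquad(X\le i<i'\le5Y). \tag{7}$$

*Step 3: The distribution of mass in a cell.* Let $Z\in\{X,Y\}$ and $2Z\le j\le3Z+1$. Define

$$P_j=\frac{\omega_0}{(x-t_j)(x-t_{j+1})},\qquad d_j(\tau)=\frac{|P_j(\xi_j)|}{|\omega_\tau'(\xi_j)|}.$$

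By (4), the substitution $x=\xi_j(\tau)$ turns $w|P_j|\,dx$ on $B_j$ into $d_j\,d\tau$. Let $\nu_j$ be the probability measure on $[0,\tau^*]$ proportional to $d_j\,d\tau$. Pairing factors gives

$$(N-\xi_j)\,d_j=\prod_{i<j}\Big(1+\frac{a_i}{\xi_j-\xi_i}\Big)\prod_{i>j}\Big(1+\frac{1+\delta_i-a_i}{\xi_i-\xi_j}\Big).$$

If $0\le\alpha\le A$ and $1\le d\le D\le d+A$, then $|\log(1+\alpha/D)-\alpha/d|\le2A^2/d^2$. Apply this with $d=|i-j|$, taking $A=2$ for $d\le Z$ and $A=m+1$ otherwise. Since $(m+1)^2\le Z$ and $N/4\le N-\xi_j\le N$, we get

$$\log(Nd_j)=\sum_{i<j}\frac{a_i}{j-i}+\sum_{i>j}\frac{1+\delta_i-a_i}{i-j}+O(1). \tag{8}$$

Now let $2Z<j\le3Z$. Replacing $j$ by $j\pm1$ changes the right side of (8) by $O\big(1+\sum_{i\ne j}(1+\delta_i)/(i-j)^2\big)=O(1)$. Hence

$$d_{j\pm1}\gtrsim d_j. \tag{9}$$

Define

$$S_j=\sum_{d=1}^Z\frac{\xi_{j+d}-\xi_{j-d}-2d}{d},\qquad T_j=\xi_{j+1}-\xi_{j-1}-2,\qquad H_Z=-\sum_{i>Z}\frac{a_i}{i}.$$

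Both $S_j$ and $T_j$ are nonnegative by (5). The part of the sums in (8) which depends on $\tau$ is $\sum_{i\ne j}a_i/(j-i)$. It splits as follows.

- The terms with $|i-j|\le Z$ give $S_j(0)-S_j(\tau)$.
- The terms with $i<j-Z$ give at most $(2Z+m)/Z=O(1)$.
- The terms with $i>j+Z$ give $H_Z+O(1)$, because $0\le\frac1{i-j}-\frac1i\le \frac{3Z}{(i-j)^2}$ and $\sum_{Z<i\le j+Z}a_i/i=O(1)$.

Consequently, with $\kappa_j$ independent of $\tau$,

$$\log d_j(\tau)=\kappa_j+H_Z(\tau)-S_j(\tau)+O(1). \tag{10}$$

Let $\nu^Z$ be the probability measure proportional to $e^{H_Z}d\tau$. The excesses $\xi_{i+1}-\xi_i-1$ for $Z\le i<4Z$ add up to at most 2. Summing over $2Z<j\le3Z$ therefore gives $\sum_jS_j\le4Z$ and $\sum_jT_j\le4$ for every $\tau$. So some $j=j(Z)$ satisfies

$$\int(S_j+ZT_j)\,d\nu^Z\le8.$$

Jensen's inequality gives $\int e^{-S_j}d\nu^Z\ge e^{-8}$. Together with (10), $S_j\ge0$ and Markov's inequality, this yields

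$$\nu_j\lesssim\nu^Z,\qquad \nu_j(T_j>1/2)\lesssim1/Z. \tag{11}$$

*Step 4: The second patch.* Keep $j=j(Z)$, and call $\int_Fw|P_j|$ the mass of a set $F$. The mass of $B_{j-1}\cup B_{j+1}$ is

$$\int\Big(d_{j-1}\frac{\xi_{j-1}-t_{j-1}}{t_{j+1}-\xi_{j-1}}+d_{j+1}\frac{t_{j+2}-\xi_{j+1}}{\xi_{j+1}-t_j}\Big)d\tau .$$

The denominators are at most 3. The numerators are nonnegative and add up to at least $1-T_j$. By (9) and (11), this mass is $\gtrsim\int d_j\,d\tau$, the mass of $B_j$. The same then holds for some interval $F$ of length $1/10$ inside $B_{j-1}$ or $B_{j+1}$.

Let $J$ be an initial or final segment of $B_j$ of length at least $1/5$. Then (3) applies to $(B_j\setminus J)\cup F$. As $B_j$ has exactly half the total mass, $J$ must be heavier than $F$. Using (11),

$$\nu^Z(\xi_j\in J)\gtrsim\nu_j(\xi_j\in J)\gtrsim1. \tag{12}$$

*Step 5: Comparison of the two scales.* Put

$$h=\sum_{3X<i\le Y}\frac1i,\qquad G(\tau)=\sum_{3X<i\le Y}\frac{a_i(\tau)}i.$$

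The function $G$ increases continuously from 0 to at least $h$. Define $\tau_1,\tau_2$ by $G(\tau_1)=h/4$ and $G(\tau_2)=3h/4$.

At time $\tau_1$ some $a_i$ in this sum is at least $1/4$, so $a_{j(Y)}(\tau_1)\ge1/5$ by (7). At time $\tau_2$ some $a_i$ in the sum is at most $3/4$, so $a_{j(X)}(\tau_2)\le4/5$. By (12),

$$\nu^Y([0,\tau_1])\;\nu^X([\tau_2,\tau^*])\gtrsim1. \tag{13}$$

On the other hand, $H_Y-H_X=G+O(1)$. Therefore

$$\nu^Y([0,\tau_1])\lesssim\frac{e^{h/4}}{\int e^G\,d\nu^X}\le\frac{e^{-h/2}}{\nu^X([\tau_2,\tau^*])}.$$

Since $h=\log R+O(1)$, this contradicts (13) when $R$ is a sufficiently large absolute constant. This proves (6). □

### 3.3 Removal of arbitrary outliers

**Proposition 3** *There are absolute constants $v$ and $C$ such that, for all $p\ge2$ and $k\ge1$, the weights (2) on a suitable equidistant grid of at most $(k+C)(p+C\log p)$ points remove every set of at most $k$ indices. Together with Proposition 2, this gives for $p\ge2$*

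$$\frac1{p+C\log p}\le\liminf_{n\to\infty}\varepsilon_p(n)\le\limsup_{n\to\infty}\varepsilon_p(n)\le\frac1{p+c\log p}.$$

The proof compares $wP$ with bandlimited functions. Let $PW$ be the space of entire functions of exponential type at most $\pi$ which are real and integrable on $\mathbb R$. This space is closed under differentiation, and its elements tend to zero on $\mathbb R$. Their Fourier transforms vanish outside $(-\pi,\pi)$, so Fourier inversion gives $\|g\|_\infty<\|g\|_1$ for $g\neq0$. We use the theorem of Malykhin and Ryutin (2014) that

$$\int_E|g|\le\tfrac12\|g\|_1\qquad\text{for }g\in PW\text{ and measurable }E\text{ with }|E|\le1. \tag{14}$$

We also need the case of equality. Abreu and Speckbacher (2026) exclude disconnected extremal sets in L₂ by a second variation. Gorbachev and Tikhonov (2026) extend this to L₁ and other norms on the circle, and announce results for entire functions. For completeness we give a proof in the same spirit, without claiming novelty for the statement.

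**Lemma 1** *If $g\ne0$ attains equality in (14), then $g$ is a multiple of a translate of $g_0(x)=\cos(\pi x)/(1-4x^2)$.*

**Proof of Lemma 1.** Up to a null set, $E=\{|g|>\lambda\}$ with $\lambda>0$ and $|E|=1$. So we may take $E$ to be a finite union of disjoint nondegenerate closed intervals $[a,b]$, with $|g|=\lambda$ at their endpoints. Put $s=(2\cdot1_E-1)\operatorname{sgn}g$. The first variation of (14) gives

$$\int sf=0\qquad(f\in PW). \tag{15}$$

Suppose there are at least two intervals. Let $y_1,y_2$ be maximum points of $|g|$ on two of them. These are interior points, and $g'$ has a zero of odd order $2r_i-1$ at $y_i$. Put $u_i=(x-y_i)^{-r_i}$. Choose a nonzero combination $u=\alpha_1u_1+\alpha_2u_2$ with

$$\sum_{[a,b]}(u(b)-u(a))=0.$$

For small $t>0$, move each endpoint $e$ to $e-tu(e)$. The resulting set $E_t$ has measure 1. Put $\tilde g_t=g+tg'u\in PW$ and $s_t=(2\cdot1_{E_t}-1)\operatorname{sgn}\tilde g_t$. By (14) and (15),

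$$\int(s_t-s)\tilde g_t\le0. \tag{16}$$

Let $e$ be an endpoint or a simple zero of $g$, and let $\Delta(e)$ be the jump of $s$ there. Taylor expansion shows that a neighborhood of $e$ contributes

$$t\,\Delta(e)g(e)u(e)+\tfrac12t^2\Delta(e)g'(e)u(e)^2+o(t^2)$$

to (16). The terms of order $t$ cancel by the choice of $u$, since $\Delta g=2\lambda$ at left endpoints and $\Delta g=-2\lambda$ at right endpoints. Near a multiple zero, the signs differ only within distance $O(t)$, which contributes $O(t^3)$.

For large $L$, put $\eta=\sup_{|x|>L}|u|$. The region $|x|>L$ contributes in absolute value at most

$$2\int(t\eta|g'|-|g|)_+=\|g+t\eta g'\|_1+\|g-t\eta g'\|_1-2\|g\|_1\le t^2\eta^2\|g''\|_1 ,$$

by comparison with the translates $g(\cdot\pm t\eta)$. Divide (16) by $t^2$ and let $t\to0$. Then let $L\to\infty$, with $\pm L$ avoiding the zeros of $g$. We obtain

$$\limsup_{L}\int_{-L}^Lg'u^2\,ds\le0. \tag{17}$$

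We evaluate this Stieltjes integral by parts. Since $g'u_1u_2\in PW$, the mixed term tends to zero by (15). Further,

$$g'u_i^2=\frac{\rho_i}{x-y_i}+f_i,$$

where $f_i$ is entire, $f_i'\in PW$, $f_i(\pm\infty)=0$, and $\rho_i\ne0$ has the sign opposite to $s(y_i)$. As $s$ is constant near $y_i$, (15) gives

$$\int_{-L}^Lg'u_i^2\,ds\longrightarrow\rho_i\int\frac{s(x)-s(y_i)}{(x-y_i)^2}\,dx>0.$$

This contradicts (17).

Hence we may assume that $E=[-1/2,1/2]$ and $g>0$ on $E$. The frequencies of the square wave $\operatorname{sgn}\cos\pi x$ are the odd multiples of $\pi$, so it is orthogonal to $g$. Equality in (14) then forces $g(x)\cos\pi x\le0$ outside $E$. Thus $g$ vanishes at $\pm3/2,\pm5/2,\dots$. The sampling theorem gives

$$g(x)=\cos(\pi x)\Big(\frac\alpha{1-2x}+\frac\beta{1+2x}\Big),$$

and integrability forces $\alpha=\beta$. □

For a positive integer $K$, write $\Gamma_K=K^{-1}\mathbb Z$ and $\|f\|_{(K)}=K^{-1}\sum_{x\in\Gamma_K}|f(x)|$. The next lemma shows that an approximately bandlimited function satisfies the grid version of (14) exactly, provided its alternating sums vanish.

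**Lemma 2** *For every $A>0$ there is $K_0$ such that the following holds for $K,v\ge K_0$. Let $f$ be entire and real on $\mathbb R$, with $\|f\|_{(K)}=1$ and*

$$|f(x+iy)|\le Ae^{\pi|y|+y^2/(2v)}\qquad(x,y\in\mathbb R), \tag{18}$$

$$\sum_{j\in\mathbb Z}(-1)^jf(x+j)=0\qquad(x\in\Gamma_K). \tag{19}$$

*Then any $K$ points of $\Gamma_K$ carry at most half of $\sum_{\Gamma_K}|f|$.*

**Proof of Lemma 2.** By (19), no point carries more than half the sum over its residue class modulo 1. So the assertion holds for $K$ consecutive grid points.

Suppose that $f_\ell$ are counterexamples with $K_\ell,v_\ell\to\infty$. Let $I_\ell$ consist of $K_\ell$ grid points with the largest values of $|f_\ell|$. After a grid translation, $|f_\ell(0)|>1/2$. By (18) and Montel's theorem, a subsequence converges locally uniformly in $\mathbb C$ to a function $g$. Riemann sums show that $g\in PW$ and $\mu=\|g\|_1\le1$. Also $\mu>|g(0)|\ge1/2$.

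In the same way, any limit of translates $f_\ell(x_\ell+\cdot)$ with $|x_\ell|\to\infty$ lies in $PW$ and has L₁-norm at most $1-\mu$. Hence

$$\lim_{L\to\infty}\limsup_{\ell}\sup_{|x|>L}|f_\ell(x)|\le1-\mu. \tag{20}$$

Let $\Phi(a)=\max_{|E|\le a}\int_E|g|$, a continuous function of $a$. Split $I_\ell$ into its parts inside and outside $[-L,L]$. Passing to subsequential limits, first in $\ell$ and then in $L$, we find $a\in[0,1]$ with

$$1/2\le\Phi(a)+(1-a)(1-\mu).$$

For $a\le1/2$ this is impossible, because $\Phi(a)\le a\|g\|_\infty$, $\|g\|_\infty<\mu$ and $\mu>1/2$. So $a>1/2$. Now (14) gives $\Phi(a)\le\mu/2$, which forces $\mu=1$ and $\Phi(a)=1/2$. By Lemma 1 we may assume, changing signs if necessary, that $g$ is a positive multiple of $g_0(\cdot-x_0)$. By (20), the convergence is uniform on $\mathbb R$.

The formula $g_0(x)=\frac12\int_{-\pi/2}^{\pi/2}\cos t\cos(2xt)\,dt$ shows that $g_0''<0$ and $g_0\ge\pi/4$ on $[-1/2,1/2]$. Moreover $|g_0(1/2+t)|\le\pi/(4(1+t))$ for $t>0$.

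Fix an interval $J$ slightly larger than $J_0=[x_0-1/2,x_0+1/2]$ on both sides. For large $\ell$, the function $f_\ell$ is positive and strictly concave on $J$, and $|f_\ell|<\min_{J_0}f_\ell$ outside $J$. As $J_0$ contains at least $K_\ell$ grid points, $I_\ell$ lies in $J$ and consists of consecutive points. This contradicts the first paragraph of the proof. □

**Lemma 3** *There is an absolute constant $A$ such that the following holds for $p\ge1$, $v\ge1$ and $K\ge4e^5$. If $w$ is given by (2), $P\in\Pi_p$ and $\|wP\|_{(K)}=1$, then $f=wP$ satisfies (18) and (19).*

**Proof of Lemma 3.** Let $b(z)=q!/(\Gamma(z+1)\Gamma(q-z+1))$, so that $b(j)=\binom qj$. The $q$th difference of $P$ vanishes:

$$\sum_{j=0}^q(-1)^jb(j)P(t+j)=0. \tag{21}$$

Multiplying by $(-1)^l\varphi(t)$ at $t=x+l$ and summing over $l\in\mathbb Z$ gives (19).

Put $V(t)=\sum_jb(j)|P(t+j)|$, so that $K^{-1}\sum_{t\in\Gamma_K}\varphi(t)V(t)=1$. By the reflection formula, Lagrange interpolation at $t,\dots,t+q$ takes the form

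$$b(z)P(t+z)=\sum_{j=0}^qb(j)P(t+j)\frac{\sin\pi(z-j)}{\pi(z-j)}.$$

For $0\le u\le q$ we have $|b(u+iy)|\ge b(u)$. Thus $b(x-t)|P(x+iy)|\le e^{\pi|y|}V(t)$ whenever $0\le x-t\le q$. Summing against $\varphi(t)$ gives

$$W(x)\,|P(x+iy)|\le e^{\pi|y|},\qquad W(x)=\frac1K\sum_{t\in\Gamma_K\cap[x-q,x]}b(x-t)\varphi(t).$$

The Gaussian convolution gives $|w(x+iy)|\le e^{y^2/(2v)}w(x)$. It remains to show that $w\le AW$.

The function $\varphi$ is log-concave, being a convolution of log-concave functions. It satisfies $|(\log\varphi)'|\le\Lambda$. It also satisfies $(\log\varphi)''\ge-1/v$, since $e^{t^2/(2v)}\varphi(t)$ is the Laplace transform of a positive function. On $[0,q]$ we have $-\pi^2/3\le(\log b)''\le0$, and

$$(\log b)'(0)=-(\log b)'(q)=\sum_{j=1}^q1/j\ge\Lambda-2.$$

Hence $F(u)=b(u)\varphi(x-u)$ is log-concave on $[0,q]$, with $(\log F)''\ge-5$. At its maximum point $|(\log F)'|\le2$, even if this point is $0$ or $q$. Integrating over an adjacent unit interval gives $\int_0^qF\ge e^{-5}\max F$.

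A Riemann sum of step $\delta$ for this unimodal function differs from its integral by at most $2\delta\max F$. Therefore $w(x)\le(1+2e^5)\int F$ and $W(x)\ge\frac12\int F$. □

**Proof of Proposition 3.** Take $A$ from Lemma 3 and an integer $K_0\ge4e^5$ from Lemma 2. Put

$$v=K_0,\qquad K=\lceil k(1+1/p)\rceil+K_0.$$

For every nonzero $P\in\Pi_p$, any $K$ points of $\Gamma_K$ then carry at most half of $\sum_{\Gamma_K}w|P|$. It remains to truncate the grid.

From (21) and $b(j)\le q\,b(j-1)$ we get $V(t-1)\le2qV(t)$, and by symmetry $V(t+1)\le2qV(t)$. The definition of $\varphi$ gives

$$\tfrac12e^{v\Lambda^2/2-\Lambda|t|}\le\varphi(t)\le e^{v\Lambda^2/2-\Lambda|t|}\qquad(|t|\ge v\Lambda).$$

Since $e^\Lambda=2eq$, it follows that

$$\varphi(t+r)V(t+r)\le2e^{-r}\varphi(t)V(t)$$

for $t\ge v\Lambda$ and integers $r\ge1$, and likewise on the left. Put $M=v\Lambda+r$ and $D=\Gamma_K\cap[-M,q+M]$. Points outside $D$ receive contributions only from terms $\varphi(t)V(t)$ with $|t|>M$. They therefore carry a fraction at most $\theta=2e^{-r}$ of the total.

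Choose $r=O(\log p)$ so large that

$$\theta<\frac1{2q(q+2M+1)}.$$

The window $D$ then has

$$n\le K(q+2M+1)\le(k+C)(p+C\log p)$$

points, for an absolute constant $C$.

Normalize $\sum_{\Gamma_K}w|P|=1$, and suppose that $I\subset D$ with $|I|=k$ violates (1). Then $I$ carries at least $(1-\theta)/2$ and at most $1/2$. So $D\setminus I$ carries at least $1/2-\theta\ge1/4$. Its $K-k\ge K/q$ heaviest points carry at least

$$\frac K{4qn}\ge\frac1{4q(q+2M+1)}>\frac\theta2.$$

Together with $I$ they form $K$ points carrying more than $1/2$, a contradiction. The bounds for $\varepsilon_p(n)$ follow by letting $k\to\infty$, since windows can be lengthened. □

## 4 Application to linear trends

For straight lines, Proposition 1 gives the optimal width $3k+1$. Table 1 compares it with the online widths reported by Fried et al. (2007). Their entries 12, 15 and 18 for weighted L₁-regression cannot be reached by the exact minimizer in the sense of (1), with any weights. They compute an approximate fit started from the repeated median, to which our bound does not apply.

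Table 1: Window widths for removing a patch of length $k$ from a linear trend.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Exact L₁, optimal weights | 4 | 7 | 10 | 13 | 16 | 19 |
| Unweighted L₁, as reported | 5 | 8 | 11 | 15 | 18 | 22 |
| Epanechnikov L₁, as reported | 4 | 7 | 10 | 12 | 15 | 18 |
| Standard repeated median | 4 | 6 | 8 | 10 | 12 | 14 |

That weighting improves on 25% at a uniform design goes back to Giloni et al. (2006). The next result locates the optimum to within one percentage point. In particular, the fraction $1/3$ available against one patch is not attainable against arbitrary outliers.

**Proposition 4** *At an equidistant design,*

$$0.315\le\liminf_{n\to\infty}\varepsilon_1(n)\le\limsup_{n\to\infty}\varepsilon_1(n)\le\frac{1+\log(4/3)}4<0.322.$$

*With the window scaled to $[-1,1]$, the weights $1/(1+2|x|)$ achieve the lower bound.*

**Proof of Proposition 4.** For the upper bound, put $\psi(x)=\max(|x|,1/2)/(|x|+1/2)$ for $x\le0$, and $\psi(x)=0$ for $x>0$. Then $0\le\psi\le1$ and

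$$(2\psi(x)-1)|x-1/2|+(2\psi(-x)-1)|x+1/2|\ge0.$$

Sum this against arbitrary weights. After reflecting the design if necessary, we get $\sum_i(2\psi(x_i)-1)w_i|x_i-1/2|\ge0$. So the $\lceil\sum_i\psi(x_i)\rceil$ largest terms $w_i|x_i-1/2|$ violate (1). Finally,

$$\frac1n\sum_i\psi(x_i)\to\frac12\int_{-1}^0\psi=\frac{1+\log(4/3)}4.$$

For the lower bound, by symmetry it suffices to treat constants and $P=2x+1-z$ with $z\ge1$. In the variable $y=1+2|x|\in[1,3]$, the function $w|P|$ equals $1+(z-2)/y$ on the left half of the window and $|1-z/y|$ on the right half. Half of its total integral is

$$T(z)=\begin{cases}3-\log3-z+z\log z,&1\le z\le3,\\ (z-1)\log3,&z\ge3.\end{cases}$$

Let $M(z)$ be its largest integral over a set of $y$-length $H=4\cdot0.315=1.26$. The function $M$ is convex. We show that $M<T$. Put $z_0=6/(6-H)$ and $L=\log(3/(3-H))$.

a) For $z_0\le z\le2$, a best set is $[3-H,3]$ on the left, and $M=H-(2-z)L$. Minimizing over $z$ gives

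$$T-M\ge3-\log3-e^L-H+2L>0.006.$$

b) For $1\le z\le z_0$, convexity gives $M\le\max(M(1),M(z_0))<0.87$, whereas $T\ge T(1)>0.9$.

c) For $z=2+s$ with $0\le s\le1$, use $M\le\lambda H+\int(w|P|-\lambda)_+$ with $\lambda=1+s/(1+H)$. Bounding the contribution of the right half by a triangle gives

$$M\le H+s\log(1+H)+\frac{s^2H^2}{4(1+H)^2}.$$

Taylor's theorem gives $T\ge1+\log(4/3)+s\log2+s^2/4-s^3/24$. Hence

$$T-M\ge0.0276-0.1223s+0.1722s^2-s^3/24.$$

On $[0,1/2]$ this cubic is at least $0.0276-0.1223s+0.151s^2$, which has negative discriminant. On $[1/2,1]$ the cubic increases.

d) For $z\ge3$, the slope of $M$ is at most its limiting slope $2\log(1+H/2)<\log3$, so $T-M$ increases. The last inequality also covers constant $P$.

The normalized lines form a compact set, so these inequalities hold with a uniform margin. They therefore carry over to the Riemann sums for large $n$. □

## 5 Conclusions

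The robustness available from weighting an L₁ polynomial fit is governed by the number of observations needed per outlier. For long patches this number is $p+2$ when there is one patch. At an equidistant design it is $p+\Theta(\log p)$ both for two patches and for arbitrary outliers. Weighting can thus raise the breakdown point from order $p^{-2}$ to $(1-o(1))/p$, and no further. Monotone online weights cannot achieve this gain.

The results concern the exact minimizer, weights which do not depend on the responses, and recovery of the whole local polynomial. They say nothing about efficiency under observational noise. The constants $v$ and $C$ come from a compactness argument and are not explicit. The best coefficient of $\log p$ and the exact optimum for lines remain open.
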